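# A Short Convergence Proof for the Secant Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the semilocal convergence theorem of Argyros and Hilout (2010) for the Secant method in a Banach space, under Lipschitz and center–Lipschitz conditions on the divided difference. Their hypotheses imply two elementary inequalities, one governing the first step of the majorizing sequence and the other governing all later steps. No recurrent functions are needed. We recover their error bounds and uniqueness statements, with a misprinted constant corrected. An example shows that the correction is necessary and that our uniqueness radius cannot be enlarged in general.

**RESUMEN**

Damos una demostración breve del teorema de convergencia semilocal de Argyros e Hilout (2010) para el método de la secante en un espacio de Banach, bajo condiciones de Lipschitz y centro–Lipschitz sobre la diferencia dividida. Sus hipótesis implican dos desigualdades elementales, que hacen innecesarias las funciones recurrentes. Recuperamos sus cotas de error y sus enunciados de unicidad, tras corregir una errata en una constante. Un ejemplo muestra que la corrección es necesaria y que nuestro radio de unicidad no puede ampliarse en general.

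## 1 Introduction

Let $\mathcal X$ and $\mathcal Y$ be Banach spaces, let $\mathcal D\subseteq\mathcal X$ be convex, and let $F:\mathcal D\to\mathcal Y$ be Fréchet–differentiable on the interior $\mathcal D^0$ of $\mathcal D$. We seek a solution $x^\star$ of

$$F(x)=0. \tag{1.1}$$

Differential and integral equations often take this form, and usually have to be solved by iteration. When derivatives are costly to evaluate, a standard choice is the Secant method

$$x_{n+1}=x_n-\delta F(x_{n-1},x_n)^{-1}F(x_n)\qquad(n\ge0), \tag{1.2}$$

in which $x_{-1},x_0$ are given and $\delta F(x,y)\in\mathcal L(\mathcal X,\mathcal Y)$ approximates the derivative of $F$.

The classical analysis of (1.2), for which see Dennis [6] and Potra [10], rests on a single Lipschitz constant $\ell$. Its usual criterion is

$$\ell c+2\sqrt{\ell\eta}\le1, \tag{1.3}$$

where $c$ and $\eta$ bound $\|x_0-x_{-1}\|$ and $\|x_1-x_0\|$. Argyros [1] used in addition a center–Lipschitz constant $\ell_0$. Argyros and Hilout [2, Theorem 2.4] then obtained a convergence theorem by means of recurrent functions. They used that technique also in [3], [4], and studied tighter majorizing sequences in [5].

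The main work in [2] is to show that a scalar majorizing sequence converges. A series with Fibonacci exponents is estimated inside the induction, which leaves one polynomial inequality for each index. These inequalities are handled by comparing the roots of consecutive polynomials.

Here we show that the hypotheses of [2] allow all denominators of the majorizing sequence after the first to be replaced by one constant. A single geometric series then proves convergence, and the Fibonacci rate follows afterwards. The same constant gives uniqueness. Thus the recurrent polynomials, the study of their roots and Binet's formula all drop out, as do hypotheses (2.26), (2.27) and (2.35) of [2].

The majorizing sequence and the operator estimates below are those of [1], [2]. Geometric bounds on the increments [1], a uniform bound on the inverses of the divided differences (Hernández and Rubio [7]) and Fibonacci error estimates (see [8]) are also known devices. Our contribution is the reduction of the hypotheses of [2] to inequalities (2.1) and (2.2), and the resulting proof. From the literature we use only elementary calculus and the Banach lemma [9]: if $\|I-T\|\le a<1$, then $T$ is invertible and $\|T^{-1}\|\le(1-a)^{-1}$.

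Two misprints in [2] must be corrected. The Lipschitz conditions there have $A$ in place of $A^{-1}$. Also, the series defining the upper bound $t^{\star\star}$ lacks its first terms, which makes the last uniqueness assertion false as printed (Example 2.7). We prove that assertion for every upper bound of the majorizing sequence, including the completed series.

## 2 Semilocal Analysis of the Secant Method

We begin with the majorizing sequence. Given $\ell_0,\ell,c,\eta>0$, set $t_{-1}=0$, $t_0=c$, $t_1=c+\eta$, and write $s_n=t_{n+1}-t_n$. The sequence of [2, (2.7)] is determined by

$$s_{n+1}=\frac{\ell\,(s_{n-1}+s_n)\,s_n}{d_n},\qquad d_n=1-\ell_0\,(t_n+t_{n+1}-c)\qquad(n\ge0).$$

The Fibonacci numbers are indexed by $u_{-1}=u_0=1$ and $u_{n+1}=u_n+u_{n-1}$ $(n\ge0)$.

**Lemma 2.1.** *Let $q\in(0,1)$ and $r=c+\eta/(1-q)$. Assume:*

$$\ell\,(c+\eta)\le q\,\bigl(1-\ell_0\,(c+\eta)\bigr), \tag{2.1}$$

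$$(1+q)\,\ell\,\eta\le q\,(1-2\,\ell_0\,r). \tag{2.2}$$

*Then $0<d_n<1$ for all $n\ge0$, and $\{t_n\}$ increases to a limit $t^\star\le r<1/(2\ell_0)$. Moreover,*

$$s_n\le\eta\,q^{u_n-1}\qquad(n\ge0). \tag{2.3}$$

*In particular, if $\eta\le c$, then*

$$t^\star\le\frac cq\sum_{n=-1}^{\infty}q^{u_n}. \tag{2.4}$$

**Proof.** By (2.1), we have $d_0>0$ and $0<s_1\le qs_0$. Let $n\ge1$, and suppose that $0<s_k\le qs_{k-1}$ for $1\le k\le n$. Then $t_n<t_{n+1}<r$, so (2.2) gives

$$d_n>1-2\ell_0r\ge(1+q)\,\ell\,\eta/q>0.$$

Since $s_{n-1}+s_n\le(1+q)s_{n-1}$ and $s_{n-1}\le\eta$, we obtain

$$0<s_{n+1}\le\frac q\eta\,s_{n-1}s_n\le q\,s_n. \tag{2.5}$$

This completes the induction, so $\{t_n\}$ increases to some $t^\star\le r$. The bound $r<1/(2\ell_0)$ follows from (2.2), and $d_n<1$ holds because $t_n+t_{n+1}>c$.

The numbers $y_n=qs_n/\eta$ satisfy $y_0=q$, $y_1\le q^2$ and, by (2.5), $y_{n+1}\le y_{n-1}y_n$. Hence $y_n\le q^{u_n}$, which is (2.3). Summing gives (2.4). $\diamondsuit$

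Next we recall the hypotheses of [2]. They require $\eta\le c$ and $\ell_0(c+\eta)<1$, and involve a parameter $\delta$. Put $q=\delta c$, $p=(1+\sqrt5)/2$, and

$$\delta_0=\frac{\ell\,(c+\eta)}{c\,(1-\ell_0(c+\eta))},\qquad \varphi(t)=\frac{2\,t^{1/\sqrt5}}{1-t^{(p-1)/\sqrt5}}\quad(0<t<1),$$

$$Q(t)=\ell_0t^4+\ell_0t^2+\ell t-\ell,\qquad f_\infty(t)=\ell_0\,(\varphi(t)+t)+\ell-\delta.$$

Theorem 2.4 of [2] assumes the hypotheses of Lemma 2.2 there. These include

$$\max\{\ell+2\ell_0,\delta_0,\delta_1\}<\delta<\min\{1/c,\delta_\infty\}, \tag{2.6}$$

where $c\delta_1$ and $c\delta_\infty$ are the zeros of $Q$ and $f_\infty$ in $(0,1)$. Both functions increase on $(0,1)$, so (2.6) implies case (i) of the next lemma. Case (ii) is the alternative hypothesis of [2, Lemma 2.1].

**Lemma 2.2.** *Let $0<\eta\le c$, $\ell_0(c+\eta)<1$, $\delta_0\le\delta<1/c$ and $q=\delta c$. Assume one of the following:*

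*(i) $Q(q)\ge0$ and $f_\infty(q)\le0$;*

*(ii) $(1+q)\,\ell+\ell_0\,(\varphi(q)+q^2+q)\le\delta$.*

*Then (2.1) and (2.2) hold.*

**Proof.** Inequality (2.1) is a restatement of $\delta_0\le\delta$. For (2.2), divide by $c$ and use $\eta\le c$. It then suffices to show

$$\ell+q\,\ell+\ell_0\,\frac{4q-2q^2}{1-q}\le\delta. \tag{2.7}$$

Both exponents in $\varphi$ lie in $(0,1/2)$, so

$$\varphi(q)\ge\frac{2\sqrt q}{1-\sqrt q}=\frac{2(\sqrt q+q)}{1-q}\ge\frac{4q}{1-q}.$$

This settles case (ii). In case (i), the condition $Q(q)\ge0$ gives $(1-q)\ell\le2\ell_0q$, hence $q\ell\le2\ell_0q^2/(1-q)$. The left side of (2.7) is therefore at most

$$\ell+\frac{4\ell_0q}{1-q}\le\ell+\ell_0\varphi(q)\le\delta. \qquad\diamondsuit$$

We write $U(x,R)$ and $\overline U(x,R)$ for open and closed balls. The conditions on the operator are those of [2].

**Definition 2.3.** *Let $\ell_0,\ell,c,\eta>0$ satisfy (2.1) and (2.2) for some $q\in(0,1)$. The class $\mathcal C(\ell,\ell_0,\eta,c)$ consists of the triplets $(F,x_{-1},x_0)$ with these properties:*

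*$(c_1)$ $F$ maps a convex set $\mathcal D\subseteq\mathcal X$ into $\mathcal Y$;*

*$(c_2)$ $x_{-1},x_0\in\mathcal D^0$ and $\|x_0-x_{-1}\|\le c$;*

*$(c_3)$ $F$ is Fréchet–differentiable on $\mathcal D^0$, and $\delta F:\mathcal D^0\times\mathcal D^0\to\mathcal L(\mathcal X,\mathcal Y)$ is such that $A=\delta F(x_{-1},x_0)$ has a bounded inverse, $\|A^{-1}F(x_0)\|\le\eta$, and for all $x,y,z\in\mathcal D^0$,*

$$\|A^{-1}(\delta F(x,y)-F'(z))\|\le\ell\,(\|x-z\|+\|y-z\|), \tag{2.8}$$

$$\|A^{-1}(\delta F(x,y)-F'(x_0))\|\le\ell_0\,(\|x-x_0\|+\|y-x_0\|); \tag{2.9}$$

*$(c_4)$ $\overline U(x_0,t^\star)\subseteq\mathcal D_c$, where $\mathcal D_c$ is the set of points of $\mathcal D$ at which $F$ is continuous.*

By Lemma 2.2, this class contains every triplet covered by [2, Theorem 2.4]. We can now prove the main result.

**Theorem 2.4.** *Let $(F,x_{-1},x_0)\in\mathcal C(\ell,\ell_0,\eta,c)$. Then the iterates (1.2) are well defined, lie in $\overline U(x_0,t^\star-c)$ for $n\ge0$, and converge to a solution $x^\star$ of (1.1). For $n\ge-1$,*

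$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x_n-x^\star\|\le t^\star-t_n. \tag{2.10}$$

*Furthermore, $x^\star$ is the only solution in $\mathcal D_c\cap U(x_0,1/\ell_0-t^\star)$. In particular:*

*(a) it is the only solution in $\overline U(x_0,t^\star)$;*

*(b) no other solution lies in $U(x_0,R)$ if $U(x_0,R)\subseteq\mathcal D$ and $t^{\star\star}<1/\ell_0-R$. Here $t^{\star\star}$ is any upper bound for $t^\star$, such as the right side of (2.4) when $\eta\le c$.*

**Proof.** Applying (2.9) at $(x,y)$ and at $(x_{-1},x_0)$ gives

$$\|I-A^{-1}\delta F(x,y)\|\le\ell_0\,(\|x-x_0\|+\|y-x_0\|+c)\qquad(x,y\in\mathcal D^0). \tag{2.11}$$

By (2.8), $\delta F(z,z)=F'(z)$, and consequently $F'$ is Lipschitz on $\mathcal D^0$. Let $u\in\mathcal D^0$, $v\in\mathcal D_c$ and $z_\theta=u+\theta(v-u)$. By convexity, $z_\theta\in\mathcal D^0$ for $0\le\theta<1$. Integrating along this segment, and using continuity at $v$, we get for every $B\in\mathcal L(\mathcal X,\mathcal Y)$

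$$\|A^{-1}(F(v)-F(u)-B(v-u))\|\le\|v-u\|\int_0^1\|A^{-1}(F'(z_\theta)-B)\|\,d\theta. \tag{2.12}$$

Suppose that $x_{-1},\dots,x_{n+1}$ are defined and that $\|x_{k+1}-x_k\|\le s_k$ for $-1\le k\le n$. This is true for $n=0$. Then $\|x_k-x_0\|\le t_k-c$ for $0\le k\le n+1$, so these points lie in $U(x_0,t^\star)\subseteq\mathcal D^0$. By (2.11) and the Banach lemma, $\delta F(x_n,x_{n+1})$ is invertible and

$$\|\delta F(x_n,x_{n+1})^{-1}A\|\le1/d_n.$$

Take $u=x_n$, $v=x_{n+1}$ and $B=\delta F(x_{n-1},x_n)$ in (2.12). Then $F(u)+B(v-u)=0$ by (1.2), so (2.8) yields

$$\|A^{-1}F(x_{n+1})\|\le s_n\int_0^1\ell\,(s_{n-1}+2\theta s_n)\,d\theta=d_n\,s_{n+1}. \tag{2.13}$$

Hence $x_{n+2}$ is defined and $\|x_{n+2}-x_{n+1}\|\le s_{n+1}$, which completes the induction.

Since $\sum s_n$ converges, $\{x_n\}$ has a limit $x^\star\in\overline U(x_0,t^\star-c)\subseteq\mathcal D^0$, and (2.10) follows by summation. Letting $n\to\infty$ in (2.13) gives $F(x^\star)=0$.

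Now let $y\in\mathcal D_c$ be a solution with $\|y-x_0\|<1/\ell_0-t^\star$. Take $u=x^\star$, $v=y$ and $B=A$ in (2.12). By (2.11) at $(z_\theta,z_\theta)$,

$$\|y-x^\star\|\le\|y-x^\star\|\int_0^1\ell_0\,(2\|z_\theta-x_0\|+c)\,d\theta\le\ell_0\,(t^\star+\|y-x_0\|)\,\|y-x^\star\|.$$

The coefficient on the right is less than $1$, so $y=x^\star$.

Assertion (a) follows from $(c_4)$, because $t^\star<1/\ell_0-t^\star$ by Lemma 2.1. Assertion (b) follows because $U(x_0,R)\subseteq\mathcal D^0\subseteq\mathcal D_c$ and $R<1/\ell_0-t^\star$. The theorem is proved. $\diamondsuit$

**Remark 2.5.** The a priori estimate [2, (2.9)] is not part of the theorem, but it also follows. Induction and Bernoulli's inequality give $u_{n+j}\ge p^{n+j}\ge p^n+j(p-1)p^n$ for $n,j\ge0$. Summing (2.3), we find

$$t^\star-t_n\le\frac{\eta\,q^{p^n}}{q\,\bigl(1-q^{(p-1)p^n}\bigr)}\qquad(n\ge0).$$

For $\eta\le c$ this improves the estimate in [2], where both exponents are divided by $\sqrt5$.

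**Remark 2.6.** The data $\ell=1$, $\ell_0=0.1$, $\eta=0.18$, $c=0.185$ of [2, Remark 2.5] violate (1.3). With $q=1/2$, conditions (2.1) and (2.2) read $0.365\le0.48175$ and $0.27\le0.4455$, so both hold. We do not claim that these conditions contain (1.3) or the criteria of [3]–[5].

Our final example concerns the uniqueness radius and the constant $t^{\star\star}$.

**Example 2.7.** Let $\mathcal X=\mathcal Y=\mathcal D=\mathbb R$, $x_{-1}=-0.5$, $x_0=0$, and

$$F(x)=(x-0.55)(x-10.5),\qquad\delta F(x,y)=x+y-11.05.$$

Then $A=-11.55$, and $(c_1)$–$(c_4)$ hold with $c=\eta=0.5$ and $\ell=\ell_0=1/11.55$.

Choose $\delta=1.16$, so that $q=0.58$. We have

$$\ell+2\ell_0<0.26,\qquad\delta_0<0.19,\qquad1<\delta_1<1.14,\qquad\varphi(q)<11.3.$$

Thus $f_\infty(q)<0$, and (2.6) holds. Condition (2.26) of [2] holds because $\ell_0t^2+(3\ell_0+\ell)t+2\ell_0+\ell<\delta$ at $t=1.14$. Condition (2.27) of [2] holds because $\delta_1>1$. All hypotheses of [2, Theorem 2.4] are therefore satisfied.

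Substitution in (1.2) shows that $x_n=t_n-c$. Hence $x^\star=0.55$, $t^\star=1.05$, and $1/\ell_0-t^\star=10.5$ is exactly the second zero of $F$. The uniqueness radius in Theorem 2.4 thus cannot be enlarged in general.

The series printed in [2, (2.8)] starts at $n=1$, whereas (2.4) starts at $n=-1$. Here its value is below $0.53$, and it stays below $1.03$ under the other indexing $u_0=u_1=1$ that occurs in [2, (2.19)]. In either case it is smaller than $t^\star$ and would allow $R=10.51$, although $U(0,10.51)$ contains both zeros. The correction of $t^{\star\star}$ is therefore necessary.
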